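# Calibration and Adversarial Examples: When Calibrated DRO Collapses to Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) can be dominated by a distribution on which no model does well. A common remedy subtracts from each cost the best cost achievable on that distribution alone. Applied to adversarial examples, this calibration promises to discount the perturbations that destroy the label, with no need for a perceptual distance. We show that it fails in high dimension, because the adversary can write the label into its own attack. This holds for any data in a cube and any model family containing the linear classifiers. For convex losses, it persists when the calibration demands a margin almost as large as the attack radius. For least squares we find exact thresholds. With $n$ orthonormal features and a budget $\kappa$ per feature, the calibrated and uncalibrated problems have the same value and minimizers whenever $\kappa>\sqrt{2/n}$, and the constant $2$ is optimal. With a Euclidean budget, the transition occurs at the smallest singular value of the features. Below it, we solve the calibrated problem exactly and find that it leaves the weakest direction unregularized.

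## 1 Introduction

Adversarial training [11] minimizes the worst cost over a set of input perturbations. If the set is too small, it misses attacks. If it is too large, it contains perturbations that really change the pattern, and these dominate the objective.

Słowik and Bottou [14] describe this dilemma and observe that a large set calls for *calibration constants*, which credit each distribution with the loss that is unavoidable on it. For finitely many subpopulations, they recommend the cost of the best model trained on each one in isolation. They set this recipe aside for adversarial examples because there are too many perturbations to train on.

Suppose that this computation were free. **Which model would the recipe select?**

One might hope for a model that resists harmless perturbations and ignores destructive ones. The small-radius theory of minimax regret [7] suggests instead a model close to that of ordinary training. In high dimension, the answer is neither: the recipe gives back adversarial training. An attack that hides the label from our model can still reveal it to another model, through a watermark that costs almost nothing. The perturbed distribution then looks easy and earns no credit.

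We make three contributions.

1. For classification, we bound the calibrated objective between two uncalibrated ones, uniformly over all models (Section 2).
2. For least squares with a budget per feature, we give a sharp threshold above which calibration changes neither the value nor the solutions (Section 3).
3. For least squares with a Euclidean budget, we locate the transition and solve the problem exactly below it (Section 3).

Section 4 draws practical conclusions. All proofs are in the Appendix.

## 2 Calibrated DRO versus adversarial training

Let $(x,y)\sim P$ with $x\in\mathbb R^n$. Let $\ell(x,y,w)\ge0$ be the loss of model $w$, and let $C_Q(w)$ be its expectation under a distribution $Q$.

A perturbation is a measurable function $\delta(x,y)\in\mathbb R^n$, and $P_\delta$ is the law of $(x+\delta,y)$. As in adversarial training, $\delta$ may depend on the label. Perturbed inputs are not clipped. Given the set $\Phi_\kappa$ of perturbations of radius $\kappa$ and a calibration rule $r$, the two objectives are

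$$
A_\kappa(w)=\sup_{\delta\in\Phi_\kappa}C_{P_\delta}(w),
\qquad
R_\kappa(w)=\sup_{\delta\in\Phi_\kappa}\big\{C_{P_\delta}(w)-r(P_\delta)\big\}.
$$

The rule recommended in [14] is $r^*(Q)=\inf_w C_Q(w)$.

In this section $x\in[-1,1]^n$, $y\in\{1,\dots,k\}$ with $k\ge2$, and $\kappa\le1$. We only require the calibration to recognize that linearly separable problems are easy.

**Definition 1.** Let $\gamma\ge0$. A calibration $r$ is *$\gamma$-sensible* if, for all $Q$ and all $v_1,\dots,v_k\in\mathbb R^n$,

$$
0\le r(Q)\le \mathbb E_Q\sum_{c\ne y}\exp\big(-(v_y-v_c)\cdot x+\gamma\|v_y-v_c\|_1\big).
$$

The exponential loss dominates the error rate, the hinge loss and the cross-entropy. For these three losses, $r^*$ is therefore $0$-sensible whenever the model family contains the linear classifiers. Likewise, the best *adversarial* cost on $Q$ at $L_\infty$ radius $\gamma$, denoted $r^\gamma(Q)$, is $\gamma$-sensible.

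For a random vector $\zeta$, we write $A^\zeta_\kappa$ for the uncalibrated objective of the loss $\mathbb E_\zeta\,\ell(x+\zeta,y,w)$. This is the adversarial cost of the same model run with input noise, as in randomized smoothing [4].

**Theorem 1 (Collapse).** *Let $\Phi_\kappa$ consist of the perturbations with $\|\delta\|_\infty\le\kappa$ everywhere, and let $r$ be $\gamma$-sensible with $\gamma<\kappa$. Fix $\varepsilon\in(0,1)$, put $L=18\log(k/\varepsilon)$, and assume $n(\kappa-\gamma)^2\ge L$.*

*(a) Let $\eta=\gamma+\sqrt{L/n}$ and let $\zeta$ be uniform on $\{-\eta,\eta\}^n$. Every model $w$ satisfies*

$$A^\zeta_{\kappa-\eta}(w)-\varepsilon\le R_\kappa(w)\le A_\kappa(w).$$

*(b) Let $\pi=L/(n(\kappa-\gamma)^2)$. Every model $w$ whose loss is convex in $x$ satisfies*

$$A_{(1-\pi)\kappa}(w)-\varepsilon\le R_\kappa(w)\le A_\kappa(w).$$

For $r=r^*$, calibration is thus worth no more than a change of radius, and an input noise, of order $n^{-1/2}$. If the loss is $M$-Lipschitz in $x$ for the $L_\infty$ norm, part (a) gives $0\le A_\kappa-R_\kappa\le2M\eta+\varepsilon$.

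Consider the situation for which calibration was intended. There are two balanced classes, the loss is the error rate, and some perturbation of radius $\kappa-\eta$ makes the input independent of the label. This perturbation has calibrated cost zero, as desired. Nevertheless, part (a) gives $R_\kappa(w)\ge\frac12-\varepsilon$ for every $w$, so a constant classifier is $\varepsilon$-optimal.

An obvious repair is to call a distribution easy only if it can be classified robustly, that is, to use $r^\gamma$. Part (b) shows that this fails for convex losses. For any fixed $\gamma<\kappa$, the adversary loses only $O(1/n)$ of its radius. The restriction $\gamma<\kappa$ is needed. When $\gamma\ge\kappa$, the ball around the perturbed input contains the clean input, so $R_\kappa\le A_\kappa-r^*(P)$.

Deep networks can read much finer watermarks. For them, neither high dimension nor the $L_\infty$ norm is required.

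**Theorem 2 (Deep networks).** *Let $\Phi_\kappa$ consist of the perturbations with $\|\delta\|_p\le\kappa$ everywhere, where $1\le p\le\infty$. Let $r=r^*$ for one of the three losses above. Suppose the model family contains all ReLU networks with $D$ hidden layers of two units, and that $h=2^{3-D}\le\kappa$. Let $\zeta$ be uniform on the segment $[-h,h]e_1$. Then every model satisfies*

$$A^\zeta_{\kappa-h}(w)\le R_\kappa(w)\le A_\kappa(w).$$

## 3 Exact thresholds for least squares

The preceding bounds do not say whether the two problems can have the very same solutions, or what happens below the threshold. We answer both questions for $\ell=(y-w\cdot x)^2$ and $r=r^*$.

We assume only finite second moments and $s^2:=r^*(P)>0$, so empirical distributions are covered. We write $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm. The matrix $\Sigma=\mathbb E\,xx^\top$ has eigenvalues $d_1\ge\dots\ge d_n=\sigma^2$.

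Budgets are now measured in mean square. The first is *coordinatewise*: $\mathbb E\,\delta_i^2\le\kappa^2$ for every $i$. Uncalibrated DRO is then the square-root Lasso [16]:

$$\sqrt{A_\kappa(w)}=\|y-w\cdot x\|+\kappa\|w\|_1 .$$

**Theorem 3 (Coordinatewise budget).** *Assume $\mathbb E\,x_i^2=1$ for all $i$.*

*(a) If $n\kappa^2>1$, then $A_{\sqrt{\kappa^2-1/n}}\le R_\kappa\le A_\kappa$.*

*(b) If $n\kappa^2>1+d_1$, then $R_\kappa$ and $A_\kappa$ have the same minimum and the same set of minimizers.*

*(c) For $\Sigma=I$ this threshold is sharp. If $n$ is even and $0<n\kappa^2<2$, some distribution with $\Sigma=I$ has $\inf R_\kappa<\min A_\kappa$.*

Part (b) has no error term. The least favorable attack spends its full budget on the features that the Lasso keeps, but needs less for those that it discards. The unused budget pays for the watermark.

The second budget is *Euclidean*: $\mathbb E|\delta|^2\le\kappa^2$. Uncalibrated DRO is then square-root ridge regression [6, 2]:

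$$\sqrt{A_\kappa(w)}=\|y-w\cdot x\|+\kappa|w| .$$

When $\sigma>0$, we write $\theta$ for the ordinary least squares solution.

**Theorem 4 (Euclidean budget).**

*(a) If $\kappa>\sigma$, then $A_{\sqrt{\kappa^2-\sigma^2}}\le R_\kappa\le A_\kappa$. In particular, if $\Sigma$ is singular, then $R_\kappa=A_\kappa$ for every $\kappa>0$.*

*(b) If $0<\kappa<\sigma$, then $R_\kappa$ has a unique minimizer. In an eigenbasis of $\Sigma$, it is*

$$
\hat w_i=\frac{d_i\,\theta_i}{d_i+\lambda\,\dfrac{d_i-\sigma^2}{d_i-\mu}},
\qquad 0<\mu\le\kappa^2,\quad \mu\le\lambda\le\tfrac43\mu ,
$$

*where $\mu$ and $\lambda$ are given by the convex program (6) in the Appendix. Moreover, $\hat w$ is the ordinary least squares solution for a mixture of two perturbed distributions.*

*(c) If $\Sigma=\sigma^2I$ with $\sigma>0$, the minimizer of $R_\kappa$ is $\theta$ for $\kappa<\sigma$. For $\kappa>\sigma$ it is $0$, which is then also the minimizer of $A_\kappa$.*

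Below the threshold, calibrated DRO shrinks each coefficient no more than ridge regression with parameter $\frac43\kappa^2$. It applies no shrinkage along the eigenvectors of the smallest eigenvalue, where a perturbation is largest relative to the data. For isotropic features, the solution jumps directly from ordinary training to adversarial training.

The threshold is also fragile. Take $\Sigma=\sigma^2I$ and $\sigma^2|\theta|/\|y\|<\kappa<\sigma$, so that the calibrated solution is $\theta$ and the uncalibrated one is $0$. By part (a), appending a feature that is identically zero changes the calibrated solution to $0$.

## 4 Practical recommendations

Our results do not affect the recommendations of [14] for a fixed list of subpopulations. The difficulty arises when the adversary designs the distribution on which the calibration is measured.

> **Inset 1: Calibrating against perturbations**
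>
> 1. Do not judge whether a perturbation is harmless by retraining on the perturbed data.
> 2. Do not expect a robustness requirement below the attack radius to repair this test.
> 3. In least squares, compare the radius with the thresholds of Theorems 3 and 4 before solving a regret problem.
> 4. Base any discount on something a watermark cannot exploit, such as an explicit cost on the perturbation [13].

The last option requires choosing a distance. This supports the concern in [14] that DRO for adversarial examples cannot dispense with a reliable notion of perceptual similarity.

## 5 Related work

Calibrating with $r^*$ is the minimax regret criterion. Agarwal and Zhang [1] study it for reweightings of a training distribution and show that it removes the sensitivity of DRO to heterogeneous noise. Our results show that this benefit can disappear when the adversary moves the inputs.

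The closest work is by Fiechtner and Blanchet [7]. For smooth problems with a unique optimum, they prove that minimax regret over a Wasserstein ball departs from ordinary training by $o(\kappa)$ as $\kappa\to0$. They also point out that regret problems have several worst-case distributions. Their Example 1 shows that, for a rank-deficient design, the optimal regret tends to $s^2$ rather than zero. That example is the limit $\sigma=0$, $\kappa\to0$ of Theorem 4(a). Theorem 4(b) replaces the small-radius asymptotics for least squares by the exact solution on the whole range $\kappa<\sigma$.

Kalantarova, Donmez and Kozat [9] formulate minimax regret least squares with a Frobenius bound on the perturbation and solve a first-order approximation of it. Nietert and Kuhn [12] study multivariate least squares under Wasserstein shifts, characterizing the small-radius limit and comparing the regret rates of DRO and other procedures. Our question concerns when the objectives and minimizers themselves coincide.

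The watermarks use known ideas. Small perturbations add up under a linear classifier [8], adversarial examples can leak labels [10], and class-dependent noise can make a dataset linearly separable [17]. Theorem 1 uses a spread-spectrum watermark [5]. Theorem 2 combines dithered quantization [3] with Telgarsky's sawtooth networks [15].

## 6 Conclusion

Training on each distribution in isolation is a reasonable way to measure the difficulty of a subpopulation. For adversarial perturbations, the adversary can manipulate this measurement at almost no cost, and calibrated DRO reduces to adversarial training. In least squares the reduction can be exact, and its threshold can be computed.

The exact results use mean-square budgets, and for losses that are not convex in the input our lower bounds involve the model run with input noise. We also leave open whether $r^\gamma$ is a useful calibration when $\gamma\ge\kappa$.

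## A Theoretical Appendix

The inequality $R_\kappa\le A_\kappa$ always holds because $r\ge0$.

### A.1 A watermark makes every attack look easy

**Proof of Theorem 1.** We treat both parts together. For (a), take $\eta=\gamma+\sqrt{L/n}$ and $\pi=1$. For (b), take $\eta=\kappa$ and $\pi$ as stated. In both cases, with $g=\eta-\gamma$,

$$0<g\le1,\qquad \eta\le\kappa,\qquad \pi\le1,\qquad \pi ng^2=L.$$

Fix $\delta\in\Phi_\kappa$. Draw a random *key*, consisting of independent Bernoulli$(\pi)$ variables $B_i$ and independent uniform signs $\rho_i^c$, for $i\le n$ and $c\le k$. Define

$$
\tilde\delta_i(x,y)=\Big(1-\frac\eta\kappa B_i\Big)\delta_i(x,y)+\eta B_i\rho_i^y .
$$

For each key, $\tilde\delta$ belongs to $\Phi_\kappa$. Averaging over the finitely many keys gives

$$
R_\kappa(w)\ge\mathbb E_{\rm key}\,C_{P_{\tilde\delta}}(w)-\mathbb E_{\rm key}\,r(P_{\tilde\delta}).\tag{1}
$$

To bound the last term, apply Definition 1 with $(v_c)_i=\frac t2B_i\rho_i^c$ and $t=g/4$. Fix $(x,y)$ and $c\ne y$. The numbers $b_i=x_i+(1-\eta/\kappa)\delta_i$ satisfy $|b_i|\le2$ and do not depend on the key.

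Coordinate $i$ contributes to the exponent only if $B_i=1$ and $\rho_i^c\ne\rho_i^y$. This event has probability $\pi/2$ and is independent of $\rho_i^y$. The contribution is then $-t\rho_i^yb_i-tg$. The exponential therefore has expectation

$$
\prod_{i=1}^n\Big(1-\frac\pi2+\frac\pi2e^{-tg}\cosh(tb_i)\Big)
\le\Big(1-\frac\pi2\big(1-e^{-g^2/8}\big)\Big)^n
\le e^{-\pi ng^2/18}.
$$

Here we used $\cosh(tb_i)\le e^{2t^2}$, and $1-e^{-g^2/8}\ge g^2/9$ for $g\le1$. Summing over $c$ and integrating over $(x,y)$ gives $\mathbb E_{\rm key}\,r(P_{\tilde\delta})\le(k-1)e^{-L/18}\le\varepsilon$.

It remains to identify the first term of (1). In case (a), for fixed $(x,y)$, the vector $\tilde\delta$ has the law of $(1-\eta/\kappa)\delta+\zeta$. In case (b), its mean is $(1-\pi)\delta$, so Jensen's inequality bounds the term below by $C_{P_{(1-\pi)\delta}}(w)$. Taking the supremum over $\delta$ proves both claims. ∎

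**Proof of Theorem 2.** The map $t\mapsto2t_+-4(t-\frac12)_+$ uses two ReLU units. On $[0,1]$, its $D$-fold composition equals $\operatorname{dist}(2^Dt,2\mathbb Z)$. For $U\in[-h,h]$, substitute $t=(x_1+U+4)/8$. This shows that $D$ hidden layers compute

$$T_U(x)=\operatorname{dist}\big((x_1+U+4)/h,\;2\mathbb Z\big)\qquad\text{whenever }|x_1|\le2 .$$

Give class $c$ the level $a_c=(c-1)/(k-1)$. Fix $\delta\in\Phi_{\kappa-h}$, and let $\tau(x,y)$ be the unique number in $[-h,h)$ such that

$$(x_1+\delta_1+\tau+U+4)/h\in a_y+2\mathbb Z .$$

Then $\tilde\delta=\delta+\tau e_1$ belongs to $\Phi_\kappa$, and $T_U(x+\tilde\delta)=a_y$. The logits $M(2a_cT_U-a_c^2)$ have margins $M(a_y-a_c)^2$. Letting $M\to\infty$ shows that $r^*(P_{\tilde\delta})=0$.

Now draw $U$ uniformly. For each $(x,y)$, the shift $\tau$ is uniform on $[-h,h)$. Averaging $R_\kappa(w)\ge C_{P_{\tilde\delta}}(w)$ over $U$ and taking the supremum over $\delta$ completes the proof. ∎

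### A.2 Erasing one direction lets the adversary plant any signal

**Notation.** We work in the Hilbert space $L^2(P)$. Write $Xv=v\cdot x$ and $X_\delta v=v\cdot(x+\delta)$, and let $X^\top$ be the adjoint of $X$. Put

$$\mathcal E_\delta(w)=C_{P_\delta}(w)-r^*(P_\delta).$$

By Pythagoras' theorem, $\sqrt{\mathcal E_\delta(w)}$ is the norm of the projection of $y-X_\delta w$ onto the range of $X_\delta$.

Given a unit vector $u\in L^2(P)$, write $f^\perp=f-\langle u,f\rangle u$ and $z=X^\top u$, and define

$$m(u)=\min_{|v|=1}\|(Xv)^\perp\|^2=\lambda_{\min}(\Sigma-zz^\top)\le\sigma^2 .$$

**Lemma 1.** *Let $u\in L^2(P)$ and $v\in\mathbb R^n$ be unit vectors, let $a\in\mathbb R^n$, and set $\delta_i=a_iu-v_i(Xv)^\perp$. Then*

$$\|\delta_i\|^2=a_i^2+v_i^2\|(Xv)^\perp\|^2,\qquad X_\delta v=\big(\langle u,Xv\rangle+a\cdot v\big)u .$$

*If $X_\delta v\ne0$, then $\sqrt{\mathcal E_\delta(w)}\ge\langle u,y-Xw\rangle-a\cdot w$ for every $w$.*

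*Proof.* Both identities follow by substitution. If $X_\delta v\neq0$, then $u$ lies in the range of $X_\delta$. The projection therefore has norm at least $\langle u,y-X_\delta w\rangle=\langle u,y-Xw\rangle-a\cdot w$. ∎

The next lemma shows that, for the Euclidean budget, the adversary cannot do better.

**Lemma 2.** *If $\mathcal E_\delta(w)>0$, there are a unit vector $u$ and $a\in\mathbb R^n$ such that*

$$\sqrt{\mathcal E_\delta(w)}=\langle u,y-Xw\rangle-a\cdot w,\qquad |a|^2+m(u)\le\sum_i\|\delta_i\|^2 .$$

*Proof.* Let $u$ be the direction of the projection of $y-X_\delta w$, and let $a_i=\langle u,\delta_i\rangle$. This gives the equality. Some unit vector $v$ has $X_\delta v\in\mathbb Ru$, so $(Xv)^\perp=-\sum_iv_i\delta_i^\perp$. By Cauchy–Schwarz,

$$m(u)\le\sum_i\|\delta_i^\perp\|^2=\sum_i\|\delta_i\|^2-|a|^2 .\qquad∎$$

### A.3 The budget left over by the Lasso attack pays for the watermark

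**Lemma 3.** *In the setting of Theorem 3, let $0\le c_i<\kappa$ and $\sum_ic_i^2\ge1$. Then*

$$\sqrt{R_\kappa(w)}\ge\|y-Xw\|+\sum_i\sqrt{\kappa^2-c_i^2}\;|w_i|\qquad\text{for every }w .$$

*Proof.* For uniform random signs $\rho_i$, the mean of $\|\sum_i\rho_ic_ix_i\|^2$ is $|c|^2$. Hence some choice of signs gives a unit vector $v_i=\rho_ic_i/|c|$ with $\|Xv\|\le1$ and $|v_i|\le c_i$.

Apply Lemma 1 with this $v$ and with $u$ the direction of $y-Xw$. The perturbation is admissible whenever $a$ lies in the box $|a_i|\le\sqrt{\kappa^2-c_i^2}$. This box has nonempty interior, and $X_\delta v=0$ only on a hyperplane. We may therefore let $a_i$ tend to $-\operatorname{sign}(w_i)\sqrt{\kappa^2-c_i^2}$ while avoiding the hyperplane. ∎

**Proof of Theorem 3.** *(a)* Take $c_i=n^{-1/2}$ in Lemma 3.

*(b)* Let $w^\circ$ minimize $G(w)=\|y-Xw\|+\kappa\|w\|_1$. Its residual is nonzero because $s>0$. Let $u$ be the direction of this residual, and let $z=X^\top u$. The optimality conditions are $|z_i|\le\kappa$ and $z\cdot w^\circ=\kappa\|w^\circ\|_1$. They imply $\min G=\langle u,y\rangle$.

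Since $|z|^2\le d_1$, we have $\sum_i(\kappa^2-z_i^2)>1$. Choose $\tau\in(0,1)$ so that $c_i=\tau\sqrt{\kappa^2-z_i^2}$ satisfies $\sum_ic_i^2\ge1$, and put $\kappa_i=\sqrt{\kappa^2-c_i^2}$. If $|z_i|<\kappa$, then $\kappa_i>|z_i|$. If $|z_i|=\kappa$, then $\kappa_i=\kappa$. Lemma 3 yields

$$
\sqrt{R_\kappa(w)}\ \ge\ \|y-Xw\|+\sum_i\kappa_i|w_i|\ \ge\ \langle u,y\rangle+\sum_i(\kappa_i-|z_i|)|w_i|\ \ge\ \min G.\tag{2}
$$

Since $R_\kappa\le G^2$, the minima agree, and every minimizer of $G$ minimizes $R_\kappa$.

Conversely, a minimizer $w$ of $R_\kappa$ gives equality throughout (2). Thus $w_i=0$ whenever $|z_i|<\kappa$. The second expression in (2) then equals $G(w)$, so $w$ minimizes $G$.

*(c)* Let $n=2j$, so that $j\kappa^2<1$. Take orthonormal features and $y=x_1+\dots+x_j+\xi$. Here $\xi$ is orthogonal to all features, and its norm $s>0$ satisfies $(j+s^2)\kappa^2<1$.

The function $G$ is strictly convex. By symmetry, its minimizer $w^\circ$ has the form $t(e_1+\dots+e_j)$. Along this line, the right derivative of $G$ at $0$ is $j(\kappa-(j+s^2)^{-1/2})<0$. Hence $t>0$, and $z_i=\kappa$ for $i\le j$, with $u$ and $z$ as in (b).

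Suppose $\inf R_\kappa=\min A_\kappa$. Then $R_\kappa(w^\circ)=A_\kappa(w^\circ)$, so some sequence of admissible perturbations satisfies

$$
r^*(P_\delta)\to0,\qquad
\Big\|y-Xw^\circ-t\sum_{i\le j}\delta_i\Big\|\to\|y-Xw^\circ\|+tj\kappa .
$$

On expanding the square, the second limit forces $\langle u,\delta_i\rangle\to-\kappa$, and hence $\delta_i\to-\kappa u$, for $i\le j$. Let $\Pi$ be the projection onto $\operatorname{span}(x_1,\dots,x_n,\xi)$. Pass to a subsequence along which $\Pi\delta_i\to\bar\delta_i$ for all $i$. We claim that the vectors

$$y,\qquad x_i-\kappa u\ \ (i\le j),\qquad x_i+\bar\delta_i\ \ (i>j)$$

are linearly independent.

The vectors $x_i-\kappa u=x_i^\perp$ are independent because $u$ is not in the range of $X$. Adding $y$ preserves independence because $\langle u,y\rangle>0$. These $j+1$ vectors are orthogonal to $\operatorname{span}(x_{j+1},\dots,x_n)$. The remaining $j$ vectors have independent projections onto that span, because $\sum_{i>j}\|\bar\delta_i\|^2\le j\kappa^2<1$. This proves the claim.

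The distance from $y$ to the span of the vectors $\Pi(x_i+\delta_i)$ therefore has a positive limit. This distance is at most $\sqrt{r^*(P_\delta)}$, a contradiction. ∎

### A.4 Below the smallest singular value, the calibrated solution is explicit

**Proof of Theorem 4(a).** Let $u$ be a unit vector with $m(u)<\kappa^2$, and let $v$ attain $m(u)$. The perturbation of Lemma 1 is admissible whenever $|a|^2\le\kappa^2-m(u)$. Maximizing over this ball, with a hyperplane removed, gives

$$
\sqrt{R_\kappa(w)}\ge\langle u,y-Xw\rangle+|w|\sqrt{\kappa^2-m(u)}.\tag{3}
$$

Take $u$ along $y-Xw$ and use $m(u)\le\sigma^2<\kappa^2$. ∎

**Proof of Theorem 4(b).** Rotate the features so that $\Sigma=\operatorname{diag}(d_i)$, and put $\xi=y-X\theta$.

*Step 1: a convex description of $m(u)$.* Let $\mathcal S$ be the ellipsoid $\sum_iz_i^2/d_i+q^2=1$. A point $(z,q)\in\mathcal S$ defines the unit vector $u=X\Sigma^{-1}z+q\xi/s$, which satisfies

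$$X^\top u=z,\qquad\langle u,y-Xw\rangle=z\cdot(\theta-w)+sq.\tag{4}$$

For $0\le\mu<\sigma^2$, define

$$
F(z,q,\mu)=\frac{\sigma^2q^2}{\mu}+\sum_i\frac{(d_i-\sigma^2)\,z_i^2}{d_i(d_i-\mu)} .
$$

At $\mu=0$, the first term is $0$ if $q=0$ and $+\infty$ otherwise. Each term is a square divided by an affine function, so $F$ is jointly convex and lower semicontinuous. Note that $F$ does not depend on $z_n$.

On $\mathcal S$, for $\mu>0$, eliminating $q^2$ gives

$$1-F=\frac{\sigma^2-\mu}{\mu}\Big(\sum_i\frac{z_i^2}{d_i-\mu}-1\Big).$$

Also, $m(u)\le\mu$ means that $\Sigma-\mu I-zz^\top$ is not positive definite. Consequently, on $\mathcal S$,

$$
m(u)\le\mu\iff\sum_i\frac{z_i^2}{d_i-\mu}\ge1\iff F(z,q,\mu)\le1.\tag{5}
$$

This remains true at $\mu=0$, where all three conditions say that $q=0$.

*Step 2: a convex program.* Consider

$$
V=\max\big\{\,z\cdot\theta+sq\ :\ |z|^2+\mu\le\kappa^2,\ \ F(z,q,\mu)\le1,\ \ \mu\ge0\,\big\}.\tag{6}
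$$

No feasible point has $(z,q)\in\mathcal S$, since (5) would give $|z|^2+\mu\ge\sigma^2>\kappa^2$. The feasible set is closed, convex and contains the origin. Hence all its points have $(z,q)$ strictly inside $\mathcal S$, the maximum is attained, and $V\ge0$. Let $(z,q,\mu)$ be a maximizer.

We claim that $\mu>0$. Otherwise $q=0$ and $F(z,0,0)<1$. Choose $c>0$ with $\sigma^2/c+F(z,0,0)<1$. For small $t>0$, the point $\big(z\sqrt{1-ct^2/\kappa^2},\,t,\,ct^2\big)$ is feasible. It increases the objective by $st-O(t^2)$, a contradiction.

The point $(0,0,\kappa^2/2)$ is strictly feasible. The Karush–Kuhn–Tucker conditions therefore provide multipliers $\alpha/2\ge0$ and $\beta/2\ge0$ for the first two constraints, with

$$
\theta_i=\alpha z_i+\beta\,\frac{(d_i-\sigma^2)z_i}{d_i(d_i-\mu)},\qquad
s=\frac{\beta\sigma^2q}{\mu},\qquad
\alpha=-\beta\,\partial_\mu F.\tag{7}
$$

Since $s>0$, we have $\beta>0$ and thus $F=1$. Using $F=1$ to eliminate $q$ from the last equation gives

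$$
\alpha=\frac\beta\mu(1-S),\qquad
S=\sum_i\frac{(d_i-\sigma^2)z_i^2}{(d_i-\mu)^2}.
$$

Now $(d_i-\mu)^2\ge4(d_i-\sigma^2)(\sigma^2-\mu)$ and $|z|^2<\sigma^2-\mu$, so $0\le S\le\frac14$. It follows that $\alpha>0$, that $|z|^2+\mu=\kappa^2$, and that $\lambda:=\beta/\alpha$ lies in $[\mu,\frac43\mu]$. By (7), the vector $\hat w:=\alpha z$ has the form stated in the theorem.

*Step 3: $R_\kappa(\hat w)\le V^2$.* Consider the concave function

$$
\begin{aligned}
H(z',q',b,\mu')={}&z'\cdot(\theta-\hat w)+sq'+b|\hat w|\\
&-\frac\alpha2\big(b^2+\mu'-\kappa^2\big)-\frac\beta2\big(F(z',q',\mu')-1\big).
\end{aligned}
$$

By (7), its gradient vanishes at $(z,q,|z|,\mu)$, where it equals $V$. Hence $H\le V$ everywhere.

Let $\delta$ be admissible with $\mathcal E_\delta(\hat w)>0$, and take $u$ and $a$ from Lemma 2. Set $z'=X^\top u$, $b=|a|$ and $\mu'=m(u)$, and choose $q'\ge0$ so that $(z',q')\in\mathcal S$. Bessel's inequality shows that such a $q'$ exists and that $\langle u,\xi\rangle\le sq'$. Lemma 2 gives $b^2+\mu'\le\kappa^2$. Since $m(u)$ depends only on $z'$, (5) gives $F(z',q',\mu')\le1$. Therefore

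$$\sqrt{\mathcal E_\delta(\hat w)}\le z'\cdot(\theta-\hat w)+sq'+b|\hat w|\le H(z',q',b,\mu')\le V .$$

*Step 4: a matching mixture.* Starting from $(z,q)$, move the coordinate $z_n$ up and down until reaching two points $(z^\pm,q)\in\mathcal S$. Then $z=\omega_+z^++\omega_-z^-$ for positive weights summing to one.

The value of $F$ is unchanged, so by (5) the corresponding unit vectors $u^\pm$ satisfy $m(u^\pm)\le\mu$. Apply Lemma 1 to $u^\pm$, with $v$ attaining $m(u^\pm)$ and with $a=-z$. The resulting perturbations $\delta^\pm$ are admissible because $|z|^2+\mu=\kappa^2$. They satisfy $\|X_{\delta^\pm}v\|\ge\sigma-\kappa>0$. Hence Lemma 1 and (4) give, for every $w$,

$$
\sum_\pm\omega_\pm\sqrt{\mathcal E_{\delta^\pm}(w)}\ \ge\ z\cdot(\theta-w)+sq+z\cdot w\ =\ V .
$$

By Jensen's inequality and Step 3,

$$
R_\kappa(w)\ \ge\ \sum_\pm\omega_\pm\mathcal E_{\delta^\pm}(w)\ \ge\ V^2\ \ge\ R_\kappa(\hat w).
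$$

Thus $\hat w$ minimizes $R_\kappa$, and every minimizer of $R_\kappa$ minimizes the cost of the mixture $\omega_+P_{\delta^+}+\omega_-P_{\delta^-}$. That cost is strictly convex because both maps $X_{\delta^\pm}$ are injective. The minimizer is therefore unique. ∎

**Proof of Theorem 4(c).** For $\kappa<\sigma$, apply part (b) with all $d_i=\sigma^2$. For $\kappa>\sigma$, take $u=y/\|y\|$ and $z=X^\top u$, so that $m(u)=\sigma^2-|z|^2$. For every $w\ne0$, inequality (3) gives

$$
\sqrt{A_\kappa(w)}\ge\sqrt{R_\kappa(w)}\ge\|y\|-z\cdot w+|w|\sqrt{\kappa^2-\sigma^2+|z|^2}>\|y\| .
$$

Since $R_\kappa(0)\le A_\kappa(0)=\|y\|^2$, zero is the unique minimizer of both objectives. ∎
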